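# Sample-Path and Heavy-Traffic Backlog Limits for Downlink 2-Flow Network Coding With Varying Channel Quality and Rate Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station sends two flows to two clients over a time-varying broadcast erasure channel with public acknowledgements. Kuo and Wang reached the capacity of this system with sublinearly growing queues, and Heindlmaier and Saeedi Bidokhti reached it with bounded mean queues. We ask how small the backlog can be when all codes, linear or not, are allowed.

We first give a comparison that needs no assumption on the law of the arrivals or the channel. For any code, an XOR scheme given one extra bit per transmission leaves no more bits undelivered than that code does on average over the payloads. This holds for each client, at every time, and on every sample path.

We then take i.i.d. arrivals and channel qualities, $\ell$-bit packets, and load $1-\varepsilon$. At every *regular* boundary point of the capacity region, the least mean number of undelivered packets lies between $(V-o(1))/\varepsilon$ and $(V+O(1/\ell)+o(1))/\varepsilon$, for an explicit constant $V$. Without rate adaptation, all but finitely many boundary points are regular. The scheduler that attains the upper bound uses the arrival and channel statistics. Linear codes on whole packets can be worse by a factor arbitrarily close to 2.

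## I. Introduction

Inter-session network coding (INC) turns overheard packets into throughput. If each of two clients holds a packet meant for the other, one XOR serves both. This idea achieves the capacity of the 2-flow erasure downlink with fixed channel quality [2], and queue-based versions of it handle dynamic arrivals [5].

When the channel quality varies, it can also pay to mix packets that nobody has heard. Wang and Han [3] characterized the block-code capacity of this setting. Kuo and Wang [1] designed seven binary INC operations and a scheduler that reach this capacity under dynamic arrivals, with queues that grow sublinearly. Heindlmaier and Saeedi Bidokhti [4] proved a converse for all codes, allowed channels with memory, and obtained queues with bounded mean.

These results settle which arrival rates can be carried. They leave open the backlog, and hence the delay, at a rate that can be carried. Two difficulties arise.

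**Challenge 1:** A lower bound must hold for every code. The queues of a particular scheme say nothing about a nonlinear code, and a capacity converse averages out the fluctuations that create backlog.

**Challenge 2:** Schedules with the same throughput can have different backlogs. Suppose that half of the transmissions in some channel state must go to each session. Alternating whole packets gives the same mean service as sending half a packet of each session every time, but the variance is different. A scheduler must also decide whether waiting packets are held unsent or overheard.

Our contributions are as follows.

*Contribution 1:* Every code is bounded below, on each sample path, by a system of four counters with two scalar controls. The seven operations of [1], applied to bits, follow these counters up to rounding. Given one extra bit per transmission, they therefore match or beat the bit backlog of any code at all times (Proposition 2).

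*Contribution 2:* For i.i.d. arrivals and channel qualities, we determine the optimal heavy-traffic packet backlog at regular boundary points, up to a term $O(1/\ell)$ in the constant (Proposition 5). This strengthens the throughput optimality in [1], [4] to backlog optimality. It covers corner points at which two capacity constraints are tight, and it covers rate adaptation when the dual optimum is unique.

*Contribution 3:* When the dual optimum is unique, we also find the exact constant for linear codes on whole packets. This class contains the schemes of [1], [4], [5], and its constant can be almost twice the optimal one.

Several ingredients are borrowed. The coding operations are those of [1]. The entropy inequality behind Proposition 1 appears in time-averaged form in [4, Sec. V]. The quadratic drift argument goes back to Kingman [7] and was developed for scheduling in [11]. Reduction to workloads and tracking by periodic review come from [8], [9]. Heavy-traffic optimality of uncoded scheduling is studied in [10], [11], and queue growth for coded multicast in [6].

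Section II gives the model. Sections III and IV address the two challenges, and Section V combines them. Section VI evaluates examples and Section VII concludes. The longer proofs are in the appendices.

## II. Problem Formulation and Existing Results

### A. Problem Formulation

A source serves clients $d_1$ and $d_2$. Throughout, $k\in\{1,2\}$ is a session and $j=3-k$ is the other one. Every packet consists of $\ell$ independent uniform bits. Slot $t=1,2,\dots$ has three stages.

*Dynamic Arrival:* $A_k(t)$ packets of session $k$ arrive.

*Channel Quality and Rate Adaptation:* The source observes a channel quality $c(t)$ and selects a mode $m(t)$, each from a finite set. It sends a string $X(t)$ of $r_{m(t)}\ell$ bits, where each $r_m$ is a positive integer. "Without rate adaptation" means that there is one mode and $r=1$.

*Reception and ACK:* The clients in a set $D(t)\subseteq\{1,2\}$ receive $X(t)$, and the others receive nothing. We write $I_k=1\{k\in D\}$ and $I_\vee=1\{D\ne\emptyset\}$.

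The *history* consists of the arrival counts, channel qualities, modes, reception sets and any public random numbers. We assume that all three nodes know the history, that it determines the choice of mode, and that it is independent of the payloads and of the source's private randomness. Control overhead is not counted.

A *code* is any rule that produces $X(t)$ from the history, the arrived payloads and private randomness. A bit or packet is *delivered* once its client can determine it without error. A code is *whole-packet linear* if each transmitted packet is a $\mathrm{GF}(2^\ell)$-linear combination of arrived packets, with coefficients determined by the history.

Let $Q(t)$ be the number of arrived but undelivered packets at the end of slot $t$. A partly delivered packet counts in full. The *mean backlog* is
$$\limsup_{N\to\infty}\frac1N\sum_{t=1}^N \mathsf E\,Q(t).$$

Section III needs no further assumption. From Section IV on we use the following one.

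**Assumption 1.** The vectors $A(t)=(A_1(t),A_2(t))$ are bounded and i.i.d. with mean $R$. The qualities $c(t)$ are i.i.d. with probabilities $f_c>0$. Both are independent of each other and of the past. Given everything up to the transmission in slot $t$, the law of $D(t)$ depends only on $(c(t),m(t))$.

Without rate adaptation we write $p_k(c)=\mathsf E[I_k\mid c]$ and $p_\vee(c)=\mathsf E[I_\vee\mid c]$.

### B. Existing Results

Without rate adaptation, the capacity region consists of the pairs $R\geq0$ for which there are $a_k(c)\in[0,1]$ with
$$R_k\le\sum_c f_c\,p_k(c)a_k(c),\qquad R_j\le\sum_c f_c\,p_\vee(c)\big(1-a_k(c)\big),\qquad k=1,2. \tag{1}$$
This form of the region is [4, Theorem 1]. Inside it, the scheme of [1] has expected queue lengths $o(t)$ [1, Proposition 5], and the max-weight scheme of [4] is strongly stable. Our proofs do not use these results.

## III. The Coding Solution

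### A. A System of Four Counters

For $x\in\mathbb R^2$ put $\hat x=(x_1,x_2,x_1,x_2)$. Vector inequalities are coordinatewise. For a sequence $\xi$, write $\xi(s,t]=\sum_{\tau=s+1}^t\xi(\tau)$.

A *control* chooses in each slot a mode, with payload $r$, and two numbers $a_1,a_2\in[0,r]$. The choice depends on the history before $D(t)$ is revealed. The resulting *service* is
$$S=\big(a_1I_1,\ a_2I_2,\ (r-a_2)I_\vee,\ (r-a_1)I_\vee\big). \tag{2}$$

Given a sequence $\xi(t)\in\mathbb R^4$, define $\Gamma[\xi](t)=(n_1,n_2,u_1,u_2)(t)$ by starting from zero and setting
$$u_k(t)=\max\{u_k(t-1)+\xi_{k+2}(t),\,0\},\qquad n_k(t)=\max\{n_k(t-1)+\xi_k(t),\,u_k(t)\}. \tag{3}$$
These vectors lie in the cone $\mathcal C=\{n_k\ge u_k\ge0,\ k=1,2\}$. The *counters* of a control are $y=\Gamma[\hat A-S]$. In our scheme, $n_k$ will bound the undelivered data of session $k$, and $u_k$ the part of it that nobody has heard.

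**Lemma 1.**

(a) If $z(t)\in\mathcal C$ for $t\ge0$ and $z(t)\ge z(t-1)+\xi(t)$ for $t\ge1$, then $z\ge\Gamma[\xi]$.

(b) $\Gamma$ is monotone, and $\Gamma[\xi+\xi']\le\Gamma[\xi]+\Gamma[\xi']$.

(c) $n_k(t)=\max_{0\le s\le s'\le t}\{\xi_{k+2}(s,s']+\xi_k(s',t]\}$.

*Proof:* Parts (a) and (c) follow from (3) by induction. The sequence $\Gamma[\xi]$ itself satisfies the hypothesis of (a), so (a) implies (b). ∎

### B. A Lower Bound for All Codes

Fix a realization of the history. Entropies refer to the remaining randomness and are measured in units of $\ell$ bits. Let $P_k(t)$ be the session-$k$ payload that has arrived by slot $t$, and let $Y_k(t)$ be everything $d_k$ has received by the end of that slot.

**Proposition 1.** For every code there is a control, using the same modes, whose counters satisfy
$$n_k(t)\le H\big(P_k(t)\mid Y_k(t)\big)$$
for every $k$, every $t$ and every history. If the code is whole-packet linear, then $a_1(t)$ and $a_2(t)$ are integers.

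*Proof:* Define
$$a_k(t)=r_{m(t)}-H\big(X(t)\mid P_k(t),Y_k(t-1)\big).$$
This number lies in $[0,r_{m(t)}]$ and is determined before $D(t)$ is revealed. For a whole-packet linear code the entropy is a difference of ranks, and hence an integer.

Let $z(t)$ have the coordinates $z_k=H(P_k\mid Y_k)$ and $z_{k+2}=H(P_k\mid P_j,Y_1,Y_2)$, evaluated at time $t$. Then $z(t)\in\mathcal C$. New payloads are independent of all earlier variables, so the arrivals add $\hat A(t)$ to $z$.

Now consider the transmission, writing $P_k=P_k(t)$ and $Y_k=Y_k(t-1)$. It lowers $z_k$ only if $k\in D$, and then by
$$I(P_k;X\mid Y_k)\le r-H(X\mid P_k,Y_k)=a_k.$$
It lowers $z_{k+2}$ only if $D\neq\emptyset$, and then by
$$I(P_k;X\mid P_j,Y_1,Y_2)\le H(X\mid P_j,Y_j)=r-a_j.$$
Thus $z(t)\ge z(t-1)+\hat A(t)-S(t)$, and Lemma 1(a) applies. ∎

If an observation leaves $b$ bits undetermined, at most $2^b$ payloads are consistent with it. So $\ell H(P_k\mid Y_k)$ is at most the expected number of undelivered session-$k$ bits. In particular,
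$$n_1(t)+n_2(t)\le\mathsf E[Q(t)\mid\text{history}]. \tag{4}$$

### C. Encoding and Decoding

The *XOR scheme* works on *pieces*, which are either whole packets or single bits. In this subsection all quantities are counted in pieces, and $r,a_1,a_2$ must be whole numbers of pieces. We allow $r=0$.

The scheme lists each piece it has yet to deliver as *fresh* or *pending*. New pieces are fresh. A pending piece of session $k$ has a *key*, which is a piece from which $d_k$ could compute it. We maintain one of two properties for every pending piece:

- It is *single*: $d_j$ already knows its key.
- It is *paired* with one pending piece of session $j$, and the two have the same key.

Divide the transmission into four segments:

| Segment | Length |
|---|---|
| session $k$, for $k=1,2$ | $\min\{a_k,\,r-a_j\}$ |
| mixing | $(r-a_1-a_2)^+$ |
| XOR | $(a_1+a_2-r)^+$ |

The lengths add up to $r$. The session-$k$ and XOR segments together have length $a_k$. The session-$k$ and mixing segments together have length $r-a_j$.

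The positions are filled one at a time, with the session segments first. No piece is selected twice in a slot, and selecting a paired piece also selects its partner.

1. *Session-$k$ position.* Select and send a fresh piece of session $k$. If none is left, select a pending piece of session $k$ and send its key.
2. *Mixing position.* Select one fresh piece from each session that has one left, and send their XOR.
3. *XOR position.* If a pair is left, select it and send its key. Otherwise select one single piece from each session that has one left, and send the XOR of their keys.

A position with nothing selected carries zero. These are the Non-Coding, Degenerate-XOR, Premixing, Reactive-Coding and Classic-XOR operations of [1].

If $D=\emptyset$, nothing changes. Otherwise the lists are updated as follows.

- A fresh piece of session $k$ that was sent alone is delivered if $k\in D$. If not, it becomes single and is its own key.
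- Two mixed fresh pieces become a pair. The key is the session-2 piece if $D=\{1\}$, and the session-1 piece otherwise. The client whose piece is not the key has heard the XOR, so the key works for both clients.
- A selected pending piece of session $k$ is delivered if $k\in D$. Indeed, its key was sent either alone or added to a key that $d_k$ knows. If only one member of a pair is delivered, the other becomes single.

**Lemma 2.** Under any control with whole numbers of pieces, the XOR scheme lists at most $n_k(t)$ pieces of session $k$, of which at most $u_k(t)$ are fresh.

*Proof:* Let $n$ and $u$ be the numbers of listed and fresh session-$k$ pieces just before a transmission, and let $n'$ and $u'$ be these numbers after it. The recursion (3) is monotone, so it suffices to show
$$u'=\big(u-(r-a_j)I_\vee\big)^+,\qquad n'\le\max\{n-a_kI_k,\ u'\}.$$
Exactly $\min\{u,r-a_j\}$ fresh pieces are selected, which gives the equality. The inequality is clear if $k\notin D$.

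Let $k\in D$. If each of the $a_k$ positions in the session-$k$ and XOR segments selects a session-$k$ piece, then $n'\le n-a_k$. Otherwise one of these positions fails to do so. If a session-$k$ position fails, all session-$k$ pieces were selected before any mixing, and $n'=0$. If an XOR position fails, all pending session-$k$ pieces were selected and the mixing segment is empty. Only unselected fresh pieces then remain, so $n'=u'$. ∎

### D. Sample-Path Optimality

**Proposition 2.** For every code there is an XOR scheme on bits, using the same modes and one extra bit per transmission, with the following property. For every history, time and session, it leaves no more bits undelivered than the code does on average over the payloads and the private randomness.

If the code is whole-packet linear, the same holds for undelivered packets, with an XOR scheme on whole packets and no extra bit.

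*Proof:* Take the control from Proposition 1. Replace $a_k$ by $\lceil\ell a_k\rceil/\ell$ and $r$ by $r+1/\ell$. Neither $a_k$ nor $r-a_k$ decreases, so no counter increases. Lemma 2 gives the first claim. In the linear case no rounding is needed. ∎

The proposition places no condition on the law of the history. It covers visible or hidden channel memory, as well as modes of unequal duration as in [1].

## IV. The Scheduling Solution

It remains to minimize the time average of $\mathsf E(n_1+n_2)$ over controls. Assumption 1 is now in force.

### A. The Heavy-Traffic Constant

A *static control* $\nu$ is a joint law of $(c,m,a_1,a_2)$ under which $c$ has law $f$. Let $\bar S(\nu)$ be its mean service, and put
$$\mathcal S=\{x\in\mathbb R^4: x\le\bar S(\nu)\text{ for some }\nu\},\qquad \Lambda=\{R\ge0:\hat R\in\mathcal S\}.$$
The service is affine in $(a_1,a_2)$. Hence $\mathcal S$ is a polyhedron, and static controls with integer $a_k$ already generate it. Without rate adaptation, $\Lambda$ is the region (1).

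By a *boundary point* we mean an $R^*\in\Lambda$ with positive coordinates such that no larger multiple of $R^*$ lies in $\Lambda$. Fix one. We let $\varepsilon\to0$ with arrival rates $(1-\varepsilon)R^*$, and assume that the arrivals are uniformly bounded and their covariance matrices converge.

Call $\nu$ *feasible* if $\bar S(\nu)\ge\hat R^*$. The cone of dual optima is
$$\mathcal N=\{\lambda:\ \lambda\cdot x\le\lambda\cdot\hat R^*\text{ for all }x\in\mathcal S\}\subseteq\mathbb R_+^4 .$$

**Definition 1.** A boundary point is *regular* if it has one of two types.

*Type I.* The cone $\mathcal N$ is generated by one vector $\lambda^1$. We scale it so that $\max_k(\lambda^1_k+\lambda^1_{k+2})=1$, and put $d=1$ and $g(w)=w$.

*Type II.* There is no rate adaptation, and $\mathcal N$ is generated by
$$\lambda^1=(1,0,0,\theta_1),\qquad\lambda^2=(0,1,\theta_2,0),\qquad\theta_1,\theta_2\in(0,1].$$
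Moreover, whenever $\theta_k<1$, at most one $c$ satisfies $p_k(c)=\theta_kp_\vee(c)>0$. We put $d=2$ and
$$g(w_1,w_2)=\max\Big\{w_1,\ w_2,\ \frac{(1-\theta_2)w_1+(1-\theta_1)w_2}{1-\theta_1\theta_2}\Big\}, \tag{5}$$
where the last term is omitted if $\theta_1=\theta_2=1$.

**Lemma 3.** Without rate adaptation, all but finitely many boundary points are regular. If there is also only one channel quality, with $p_1,p_2>0$, then all are regular.

*Proof:* Coordinates $k$ and $j+2$ of (2) involve only $a_k$. So $\mathcal S$ is a product of two polygonal regions, and $\mathcal N$ is the product of their normal cones. Draw both regions in the $(R_1,R_2)$ plane. Their edges in the open quadrant have normals $(1,\theta_1)$ and $(\theta_2,1)$ respectively, where each $\theta_k$ is a ratio $p_k(c)/p_\vee(c)\in[0,1]$.

Discard the finitely many vertices and crossings of nonparallel edges. A remaining boundary point lies either on one edge, and has Type I, or on two parallel edges. In the latter case $\theta_1=\theta_2=1$, and the point has Type II. With one channel quality the vertices lie on the axes, and a crossing also has Type II. ∎

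The numbers $\lambda^i\cdot y$ are the *workloads*. The next lemma says that $g(w)$ is the least backlog compatible with workloads $w$.

**Lemma 4.** Every $y\in\mathcal C$ satisfies $n_1+n_2\ge g((\lambda^i\cdot y)_i)$. There is a Lipschitz map $\varphi:\mathbb R^d_+\to\mathcal C$ such that $\lambda^i\cdot\varphi(w)=w_i$ and $\varphi_1(w)+\varphi_2(w)=g(w)$.

*Proof:* The inequality follows from $u_k\le n_k$, applied to each term of $g$. For Type I, choose $k$ with $\lambda^1_k+\lambda^1_{k+2}=1$, and take $n_k=u_k=w$ and $n_j=u_j=0$.

For Type II with $\theta_1\theta_2<1$, take
$$\varphi(w)=\begin{cases}(w_1,0,w_2/\theta_2,0)&\text{if } w_2\le\theta_2w_1,\\ (0,w_2,0,w_1/\theta_1)&\text{if } w_1\le\theta_1w_2,\\ \hat x\ \text{ with } x_k=(w_k-\theta_kw_j)/(1-\theta_1\theta_2)&\text{otherwise.}\end{cases}$$
The formulas agree on the common boundaries. For $\theta_1=\theta_2=1$, take $\varphi(w)=(w_1-b,w_2-b,b,b)$ with $b=\min\{w_1,w_2\}/2$. ∎

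For Type I, let $\nu^*$ minimize $\operatorname{Var}(\lambda^1\cdot S)$ over feasible static controls. A minimizer exists by compactness. For Type II, let $\nu^*$ be a feasible static control with deterministic values $a_k^*(c)$. One is obtained from any feasible control by taking conditional means given $c$.

Let $\Sigma$ be the limiting covariance matrix of $(\lambda^i\cdot(\hat A-S))_{i\le d}$ under $\nu^*$. Let $B$ be a centered Brownian motion with covariance $\Sigma$. Define
$$\mu_i=\lambda^i\cdot\hat R^*>0,\qquad W_i=\sup_{s\ge0}\big(B_i(s)-\mu_is\big),\qquad V=\mathsf E\,g(W). \tag{6}$$
Each $W_i$ has mean $\Sigma_{ii}/(2\mu_i)$. For Type I this gives
$$V=\frac{1}{2\mu_1}\Big(\lim_{\varepsilon\to0}\operatorname{Var}(\lambda^1\cdot\hat A)+\min_{\nu\text{ feasible}}\operatorname{Var}_\nu(\lambda^1\cdot S)\Big). \tag{7}$$
Let $V_{\rm whole}$ denote (7) with the minimum restricted to controls with integer $a_1,a_2$.

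### B. The Scheduler

Fix a regular point and a small $\eta\in(0,1)$. We run two copies of the XOR scheme, the first on bits and the second on whole packets. Each packet and each slot is assigned to one copy. The first copy carries most of the traffic, which keeps the variance low. The second holds almost all of the backlog, so that few packets are partly delivered.

We stack the vectors of the two copies in $\mathbb R^8$. Write $\xi(t)$ for arrivals minus service, and let $\Gamma$ act on each copy. Put
$$\varrho=\big((1-\eta)\hat R^*,\ \eta\hat R^*\big),\qquad\omega_i(x',x'')=\lambda^i\cdot(x'+x''),\qquad\mathcal E=\bigcap_i\ker\omega_i .$$

A *rule* is a memoryless randomized way to assign the arrivals and the slot and to choose the control. The *base rule* gives the slot and its arrivals to the first copy with probability $1-\eta$, and otherwise to the second. It draws a control from $\nu^*$ and rounds each $a_k$, without bias, to a neighboring whole number of pieces. Under the base rule, $\mathsf E\xi\le-\varepsilon\varrho$.

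We use the second copy alone in two situations: at Type II points with $\theta_1=\theta_2=1$, and when attaining $V_{\rm whole}$. In the latter situation $\nu^*$ is the integer minimizer. All slots and arrivals then go to that copy, vectors lie in $\mathbb R^4$, and $\varrho=\hat R^*$ and $\omega_i(x)=\lambda^i\cdot x$.

**Lemma 5.** There is a $\delta>0$ such that, for all $\varepsilon\le1/2$ and every unit vector $x\in\mathcal E$, some rule has $\mathsf E\xi\le-\varepsilon\varrho-\delta x$.

*Proof:* The constraints of $\mathcal S$ that are tight at $\hat R^*$ have their normals in $\mathcal N$. Hence $\hat R^*+v\in\mathcal S$ for every sufficiently small $v\perp\mathcal N$. This proves the lemma when there is one copy.

With two copies, write $x=(x',x'')$. The equations $\lambda^i\cdot\hat\rho=\lambda^i\cdot x'$ have a solution $\rho\in\mathbb R^2$ that is bounded uniformly in $x$. For Type II this uses $\theta_1\theta_2<1$. Both $x'-\hat\rho$ and $x''+\hat\rho$ are orthogonal to $\mathcal N$.

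Keep the slot probabilities of the base rule. Adjust the assignment of arrivals so that rate $\delta\rho_k$ of session $k$ moves from the first copy to the second. In the two copies, use integer static controls with mean services at least
$$\hat R^*+\frac{\delta(x'-\hat\rho)}{1-\eta}\qquad\text{and}\qquad\hat R^*+\frac{\delta(x''+\hat\rho)}{\eta}.$$
All of this is possible for small $\delta$, and it gives the stated mean. ∎

The scheduler has three parts.

*Part I: Reference workloads.* If slot $t$ uses the base rule, let $\xi^0(t)=\xi(t)$. Otherwise let $\xi^0(t)$ be an independent sample from the base law, drawn with public randomness. The choice of rule will use only earlier slots and a fresh coin, so $\xi^0$ is i.i.d. Put
$$\xi^*(t)=\xi^0(t)-\mathsf E\xi^0-(1-\eta)\varepsilon\varrho .$$
Starting from zero, update
$$w_i(t)=\big(w_i(t-1)+\omega_i(\xi^*(t))\big)^+=w_i(t-1)+\omega_i(\xi^*(t))+\iota_i(t),$$
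where the second equality defines $\iota_i(t)\ge0$.

*Part II: Target.* Let $\tilde\varphi=(0,\varphi)$, or $\tilde\varphi=\varphi$ if there is one copy. The target state is $z(t)=\tilde\varphi(w(t))$. With $e_i$ the unit vectors of $\mathbb R^d$, the correction needed to follow it is
$$x(t)=\xi^*(t)+\sum_i\iota_i(t)\tilde\varphi(e_i)-\big(z(t)-z(t-1)\big). \tag{8}$$
By Lemma 4, $x(t)\in\mathcal E$.

*Part III: Correction.* Group the slots into frames of length $T=\lceil\varepsilon^{-1/2}\rceil$, and let $F_b$ be the sum of $x(t)$ over frame $b$. During frame $b+1$, set $\bar x(t)=F_b/T$ if $|F_b|\le\delta T$. In all other cases, including the first frame, set $\bar x(t)=0$.

In slot $t$, use the rule of Lemma 5 for the direction of $\bar x(t)$ with probability $|\bar x(t)|/\delta$. Otherwise use the base rule. If $\mathcal F_{t-1}$ is the history through slot $t-1$, then
$$\mathsf E[\xi(t)\mid\mathcal F_{t-1}]\le-\varepsilon\varrho-\bar x(t). \tag{9}$$

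### C. Performance Analysis

**Proposition 3.** At a regular point, every family of controls satisfies
$$\liminf_{\varepsilon\to0}\ \varepsilon\,\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\mathsf E\big(n_1(t)+n_2(t)\big)\ge V .$$
At a Type I point, controls with integer $a_1,a_2$ satisfy the same bound with $V_{\rm whole}$.

The proof is in Appendices B and C.

**Proposition 4.** At a regular point, the mean backlog $J_{\varepsilon,\eta}$ of the scheduler satisfies
$$\limsup_{\eta\to0}\,\limsup_{\varepsilon\to0}\ \varepsilon J_{\varepsilon,\eta}\le V+K/\ell ,$$
where $K$ does not depend on $\ell$. At a Type I point, $K/\ell$ can be replaced by $K/\ell^2$, and the whole-packet version satisfies the bound with right-hand side $V_{\rm whole}$.

The proof is in Appendix D.

## V. The Combined Solution

Let $J_\ell(\varepsilon)$ be the infimum of the mean backlog over all codes with $\ell$-bit packets, at arrival rates $(1-\varepsilon)R^*$. Let $J_{\rm whole}(\varepsilon)$ be the infimum over whole-packet linear codes.

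**Proposition 5 (main result).** Suppose that Assumption 1 holds, with the heavy-traffic scaling of Section IV-A.

(i) At rates outside $\Lambda$, every code has infinite mean backlog. At every boundary point, regular or not, $J_\ell(\varepsilon)\le J_{\rm whole}(\varepsilon)=O(1/\varepsilon)$.

(ii) At every regular boundary point there is a constant $K$ such that, for all $\ell$,
$$V\ \le\ \liminf_{\varepsilon\to0}\varepsilon J_\ell(\varepsilon)\ \le\ \limsup_{\varepsilon\to0}\varepsilon J_\ell(\varepsilon)\ \le\ V+\frac K\ell ,$$
where $V$ is given by (6). The upper bound is obtained with XOR schemes and no extra bit.

(iii) At a Type I point, $K/\ell$ can be replaced by $K/\ell^2$, and $\varepsilon J_{\rm whole}(\varepsilon)\to V_{\rm whole}$.

*Proof:* For any control, (3) gives
$$\frac{\mathsf E\,y(t)}{t}\ge\hat R-\frac{\mathsf E\,S(0,t]}{t},$$
and $\mathsf E\,S(0,t]/t\in\mathcal S$. The set $\mathcal S$ is closed, and it contains every vector lying below one of its points. So if $R\notin\Lambda$, then $\mathsf E(n_1+n_2)(t)$ grows linearly. By (4), so does $\mathsf E\,Q(t)$.

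Under a feasible static control with integer $a_k$, the sequence $\hat A-S$ is at most a bounded centered i.i.d. sequence minus $\varepsilon\hat R^*$. Lemma 6 in Appendix A and Lemma 2 then give the bound $O(1/\varepsilon)$.

The lower bounds in (ii) and (iii) follow from Proposition 1, inequality (4) and Proposition 3. The upper bounds follow from Proposition 4. ∎

*Remark:* The scheduler of Section IV-B uses the arrival law and the frequencies $f_c$. The queue-based schedulers of [1], [4] do not need them.

## VI. Numerical Examples

In each example there is no rate adaptation, and the two arrival processes are independent and Bernoulli.

**A time-varying channel.** Take the two-state channel simulated in [1]. With probability $1/2$ both clients receive. Otherwise exactly one client, chosen uniformly, receives. For $0<a<1$, the point
$$R^*=\Big(\frac12+\frac a4,\ \frac{1-a}2\Big)$$
has Type I, with $\lambda^1=(1,0,0,1/2)$ and $\mu_1=3/4$. A feasible control has $a_1=1$ in the first state and $\mathsf E a_1=a$ in the second. With $\mathsf E a_1^2$ taken in the second state,
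$$\operatorname{Var}(\lambda^1\cdot\hat A)\to\frac5{16}-\frac{a^2}8,\qquad\operatorname{Var}(\lambda^1\cdot S)=\frac1{16}+\frac{\mathsf Ea_1^2}8 .$$
Therefore
$$V=\frac14,\qquad V_{\rm whole}=\frac14+\frac{a(1-a)}{12}.$$
By symmetry, $V=1/4$ at every boundary point other than $(1/2,1/2)$. That point is not regular.

**The cost of whole packets.** Let $d_2$ always receive, and let $d_1$ receive with probability $p\in(0,1)$. For $0<a<1$, the point $R^*=(ap,1-a)$ has Type I, with $\lambda^1=(1,0,0,p)$ and $\mu_1=p$. Formula (7) gives
$$V=\frac a2\,(1+a+p-3ap),\qquad V_{\rm whole}=a(1-ap).$$
The ratio $V_{\rm whole}/V$ tends to 2 as $a,p\to0$.

**A corner point.** Let exactly one client, chosen uniformly, receive in every slot. The point of maximum sum rate, $R^*=(1/3,1/3)$, has Type II with $\theta_k=\mu_k=1/2$ and $a_k^*=2/3$. Here
$$\Sigma=\frac1{18}\begin{pmatrix}7&2\\2&7\end{pmatrix},\qquad V=\mathsf E\max\Big\{W_1,\ W_2,\ \tfrac23(W_1+W_2)\Big\}.$$

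## VII. Conclusion

Up to one bit per transmission, minimizing the bit backlog of the 2-flow downlink over all codes is a control problem with four counters. For i.i.d. arrivals and channel qualities, this reduction gives the optimal heavy-traffic packet backlog at regular boundary points, in the limit of long packets. We have not determined the constant at the other boundary points, nor closed the gap $O(1/\ell)$ for a fixed packet length.

## Appendix

Below, $K$ denotes constants that do not depend on $\varepsilon$ or $t$. We write $\mathcal G_t$ for the history up to and including the choice of control in slot $t$, and $\mathbf 1$ for the all-ones vector.

### A. A Maximal Inequality

**Lemma 6.** Let $h(t)$ be real martingale differences with $\mathsf Eh(t)^4\le v^4$, and let $\gamma,L>0$. For every $t$,
$$\mathsf E\max_{s:\,t-s\ge L}\big(|h(s,t]|-\gamma(t-s)\big)^+\le\frac{Kv^4}{\gamma^3L},\qquad\mathsf E\max_{s\le t}\big(|h(s,t]|-\gamma(t-s)\big)\le\frac{Kv^2}\gamma. \tag{10}$$
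If $h$ is a vector whose coordinates satisfy these hypotheses, then $\mathsf E\,|\Gamma[h-\gamma\mathbf 1](t)|\le Kv^2/\gamma$.

*Proof:* The inequalities of Doob and Burkholder give
$$\mathsf E\max_{t-s\le L}|h(s,t]|^4\le Kv^4L^2 .$$
Apply $(x-b)^+\le x^4/b^3$ on each range $2^iL\le t-s<2^{i+1}L$, and sum over $i\ge0$. This proves the first bound. The range $t-s<L$ contributes at most $Kv\sqrt L$, so the choice $L=v^2/\gamma^2$ proves the second.

For the last claim, use Lemma 1(c) and $h(s,s']=h(s,t]-h(s',t]$. They bound each coordinate of $\Gamma[h-\gamma\mathbf 1](t)$ by
$$3\max_{s\le t}\big(|h(s,t]|_\infty-\gamma(t-s)/3\big).\qquad∎$$

### B. Proof of Proposition 3 for Type I

Write $\lambda=\lambda^1$ and $\mu=\mu_1$. Let $G(c)$ be the maximum of $\mathsf E[\lambda\cdot S\mid c,m,a]$ over $(m,a)$, and let $\sigma^2(c,m,a)$ be the conditional variance of $\lambda\cdot S$. Since $\lambda\in\mathcal N$, we have $\sum_cf_cG(c)=\mu$.

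Fix $\varepsilon$ and a control whose average cost $J$ is finite. Define
$$\zeta(t)=\lambda\cdot\hat A(t)-G(c(t))-\big(\lambda\cdot S(t)-\mathsf E[\lambda\cdot S(t)\mid\mathcal G_t]\big).$$
Then $\zeta(t)\le\lambda\cdot(\hat A(t)-S(t))$ and $\mathsf E[\zeta(t)\mid\mathcal F_{t-1}]=-\varepsilon\mu$. The last term of $\zeta(t)$ is orthogonal to the others, so
$$\mathsf E\zeta(t)^2\ge\operatorname{Var}(\lambda\cdot\hat A)+\operatorname{Var}G(c)+\mathsf E\,\sigma^2(c(t),m(t),a(t)). \tag{11}$$

Starting from zero, let $w(t)=(w(t-1)+\zeta(t))^+=w(t-1)+\zeta(t)+\iota(t)$. By induction and Lemma 4,
$$w(t)\le\lambda\cdot y(t)\le n_1(t)+n_2(t).$$
Also $w(t)=\max_{s\le t}\zeta(s,t]$. Azuma's inequality and a union bound over $s$ therefore give $\sup_t\mathsf Ew(t)^2<\infty$ for this fixed $\varepsilon$.

We have $w(t)^2=(w(t-1)+\zeta(t))^2-\iota(t)^2$. Moreover $0\le\iota(t)\le K$ and $\mathsf E\,\iota(0,N]=\mathsf Ew(N)+\varepsilon\mu N$. Summing and taking expectations gives, as $N\to\infty$,
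$$\frac{2\varepsilon\mu}N\sum_{t=1}^N\mathsf Ew(t-1)\ge\frac1N\sum_{t=1}^N\mathsf E\zeta(t)^2-K\varepsilon-o(1). \tag{12}$$

Since $J<\infty$, there is a sequence of horizons $N$ along which $\mathsf E|y(N)|$ is bounded. Along a subsequence, the averaged law of $(c(t),m(t),a(t))$ over $t\le N$ converges to a static control $\nu_\varepsilon$. The inequality $y(N)\ge(\hat A-S)(0,N]$ shows that $\bar S(\nu_\varepsilon)\ge(1-\varepsilon)\hat R^*$. By (11) and (12),
$$2\mu\,\varepsilon J\ge\operatorname{Var}(\lambda\cdot\hat A)+\operatorname{Var}G(c)+\int\sigma^2\,d\nu_\varepsilon-K\varepsilon .$$

Every limit point $\nu$ of $\nu_\varepsilon$ as $\varepsilon\to0$ is feasible. Hence $\lambda\cdot\bar S(\nu)=\mu$, which forces $\mathsf E[\lambda\cdot S\mid c,m,a]=G(c)$ almost surely under $\nu$. It follows that
$$\operatorname{Var}G(c)+\int\sigma^2\,d\nu=\operatorname{Var}_\nu(\lambda\cdot S).$$
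Comparison with (7) proves the bound $V$. Limits of integer controls are integer controls, which proves the bound $V_{\rm whole}$. ∎

### C. Proof of Proposition 3 for Type II

We show that a control with backlog $O(1/\varepsilon)$ can only add conditionally centered noise to the workloads of $\nu^*$. Convexity then gives the bound.

Put $\chi_k=I_k-\theta_kI_\vee$, so that $\lambda^k\cdot S=\theta_kI_\vee+a_k\chi_k$. Feasibility implies that $\nu^*$ maximizes $\lambda^k\cdot\bar S$ for both $k$. Hence $a_k^*(c)=1$ when $p_k(c)>\theta_kp_\vee(c)$, and $a_k^*(c)=0$ when $p_k(c)<\theta_kp_\vee(c)$. Since $\lambda^1+\lambda^2$ has positive coordinates, we also have $\bar S(\nu^*)=\hat R^*$.

Let $S^*(t)$ be the service that $\nu^*$ would give for the actual $c(t)$ and $D(t)$. Define
$$\zeta_k(t)=\lambda^k\cdot(\hat A(t)-S^*(t)),\qquad b_k(t)=a_k(t)-a_k^*(c(t)),$$
$$h_k(t)=-b_k(t)\big(\chi_k(t)-\mathsf E[\chi_k(t)\mid c(t)]\big).$$
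The vectors $\zeta(t)$ are i.i.d. with mean $-\varepsilon(\mu_1,\mu_2)$, and the $h_k(t)$ are bounded martingale differences. Since $b_k\,\mathsf E[\chi_k\mid c]\le0$,
$$\lambda^k\cdot(\hat A-S)=\zeta_k-b_k\chi_k\ge\zeta_k+h_k. \tag{13}$$

It suffices to consider a sequence $\varepsilon\to0$ along which the average costs $J_\varepsilon$ are such that $\varepsilon J_\varepsilon$ has a finite limit. Fix $0<s_1<\dots<s_q$, and put $N=\lfloor s_q/\varepsilon^2\rfloor$. Some slot later than $N$ has $\mathsf E(n_1+n_2)\le J_\varepsilon+1$. Renumber the slots so that it becomes slot $N$. Then $\mathsf E|y(N)|\le K/\varepsilon$, and
$$y(N)\ge(\hat A-S)(s,N]\qquad(0\le s\le N). \tag{14}$$

*Step 1: The deviations $b_k$ average out.* Fix $k$ and $s$, and put
$$\beta_c=\sum_{s<t\le N}b_k(t)\,1\{c(t)=c\}.$$
Consider coordinates $k$ and $j+2$ of (14). Over at most $N$ slots, the drift and martingale terms have $L^1$ norm at most $K/\varepsilon$. Hence
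$$\mathsf E\Big(-\sum_cp_k(c)\beta_c\Big)^+\le\frac K\varepsilon,\qquad\mathsf E\Big(\sum_cp_\vee(c)\beta_c\Big)^+\le\frac K\varepsilon. \tag{15}$$
Every term of $\sum_c(\theta_kp_\vee(c)-p_k(c))\beta_c$ is nonnegative. So (15) gives $\mathsf E|\beta_c|\le K/\varepsilon$ whenever $p_k(c)\ne\theta_kp_\vee(c)$.

If $\theta_k<1$, at most one state with $p_\vee(c)>0$ remains, and (15) then bounds its $\beta_c$ on both sides. In every state not yet covered, $\chi_k=0$ almost surely. Taking differences, we conclude that for every interval $\mathcal I\subseteq\{1,\dots,N\}$, and every state $c$ in which $\chi_k$ is not almost surely zero,
$$\mathsf E\Big|\sum_{t\in\mathcal I}b_k(t)\,1\{c(t)=c\}\Big|\le K/\varepsilon. \tag{16}$$

*Step 2: The extra noise is conditionally centered.* Put $N_i=N-\lfloor s_i/\varepsilon^2\rfloor$ and
$$Z^\varepsilon_{k,i}=\varepsilon\,\zeta_k(N_i,N],\qquad M^\varepsilon_{k,i}=\varepsilon\,h_k(N_i,N].$$
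These arrays are bounded in $L^2$. Along a subsequence they converge jointly in law to $(Z,M)$. By the central limit theorem, $Z$ has the law of $(B_k(s_i)-\mu_ks_i)_{k,i}$. We claim that $\mathsf E[M\mid Z]=0$.

Fix $v\in\mathbb R^{2q}$. Then $v\cdot Z^\varepsilon=\varepsilon\sum_tv_t\cdot\zeta(t)$, where the deterministic vector $v_t$ is constant on each of the $q$ intervals with endpoints $N_q,\dots,N_1,N$. Define the martingale
$$\Phi_t=\prod_{\tau=1}^t\frac{\exp(\mathrm i\varepsilon v_\tau\cdot\zeta(\tau))}{\mathsf E\exp(\mathrm i\varepsilon v_\tau\cdot\zeta(\tau))}.$$
Each denominator is $1+O(\varepsilon^2)$. Hence $|\Phi_t|\le K$ for $t\le N$, and
$$\Phi_t-\Phi_{t-1}=\Phi_{t-1}\big(\mathrm i\varepsilon v_t\cdot\zeta(t)+O(\varepsilon^2)\big).$$
Orthogonality of martingale increments gives
$$\mathsf E[\Phi_NM^\varepsilon_{k,i}]=-\mathrm i\,\varepsilon^2\sum_{N_i<t\le N}\mathsf E\big[\Phi_{t-1}\,b_k(t)\,\kappa_t(c(t))\big]+O(\varepsilon). \tag{17}$$
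Here $\kappa_t(c(t))=\operatorname{Cov}(v_t\cdot\zeta(t),\chi_k(t)\mid\mathcal G_t)$. This covariance depends only on $v_t$ and $c(t)$, and it vanishes in the states excluded from (16).

Cut the sum into $O(\varepsilon^{-1/2})$ blocks of length at most $\varepsilon^{-3/2}$, with $v_t$ constant on each. Within a block, $\Phi$ changes by $O(\varepsilon^{1/4})$ in $L^2$. Replacing $\Phi_{t-1}$ by its value at the start of the block therefore changes (17) by $O(\varepsilon^{1/4})$. After this replacement, (16) bounds the contribution of each block by $K\varepsilon$. So (17) tends to zero.

By uniform integrability, $\mathsf E[M\exp(\mathrm i\,v\cdot Z)]=0$ for every $v$. Uniqueness of Fourier transforms proves the claim.

*Step 3: Convexity.* The function
$$\Psi(z)=g\big(\max_iz_{1,i}^+,\ \max_iz_{2,i}^+\big)$$
is convex and Lipschitz. Lemma 4, (13) and (14) give $\varepsilon(n_1+n_2)(N)\ge\Psi(Z^\varepsilon+M^\varepsilon)$. By Step 2 and Jensen's inequality,
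$$\lim\varepsilon J_\varepsilon\ge\mathsf E\Psi(Z+M)\ge\mathsf E\Psi(Z).$$
Let the finite sets $\{s_i\}$ increase to a dense subset of $(0,\infty)$. By monotone convergence, the right-hand side tends to $V$. ∎

### D. Proof of Proposition 4

Fix $\eta$ and $\ell$. In Steps 1 and 2 the constants may depend on them.

*Step 1: The counters follow the target.* By (8), $z(t)\ge z(t-1)+\xi^*(t)-x(t)$. Lemma 1(a) gives
$$\Gamma[\xi^*-x]\le z. \tag{18}$$

Let $O_b$ be the largest norm of a partial sum of $\xi^*$ from the start of frame $b$ to a slot of that frame. The $O_b$ are i.i.d. The change of $w$ and the sums of the $\iota_i$ over the frame are at most $KO_b$. Since $\varphi$ is Lipschitz, $|F_b|\le K_1O_b$ for a constant $K_1$. Likewise $|x(t)|\le K$.

The vectors $\xi^*(t)$ are bounded and have mean $O(\varepsilon)$. For small $\varepsilon$, the maximal inequalities of Doob and Hoeffding give
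$$\mathsf EO_b\le K\sqrt T,\qquad\mathsf P(K_1O_b>\delta T)\le Ke^{-T/K}. \tag{19}$$

Put $h(t)=\xi(t)-\xi^0(t)-\mathsf E[\xi(t)-\xi^0(t)\mid\mathcal F_{t-1}]$. The difference $\xi(t)-\xi^0(t)$ is bounded. It is nonzero with probability at most $\mathsf E|\bar x(t)|/\delta\le KT^{-1/2}$. So $\mathsf E|h(t)|^4\le KT^{-1/2}$. By (9),
$$\xi\le\xi^*+h-\bar x-\eta\varepsilon\varrho. \tag{20}$$

Write $x-\bar x=e'+e''$, where $e''$ equals $F_b1\{|F_b|>\delta T\}$ in the last slot of frame $b$ and is zero elsewhere. The sum $e'(0,t]$ telescopes to terms from the last two frames. It is thus at most $KT$ in norm, and Lemma 1(c) gives $|\Gamma[e']|\le KT$.

In the last slot of frame $b$ we have $e''\le U_b\mathbf 1$, where $U_b=KT\,1\{K_1O_b>\delta T\}$. The $U_b$ are i.i.d. Let $h'$ equal $(U_b-\mathsf EU_b)\mathbf 1$ in that slot and zero elsewhere. Then $h'$ is a martingale difference sequence in its own filtration, and (19) gives $\mathsf E|h'(t)|^4\le KT^{-1/2}$.

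Put $\gamma=\eta\varepsilon\min_i\varrho_i/3$. For small $\varepsilon$, (19) also gives $\mathsf EU_b\le\gamma$. Then (20) implies
$$\xi\le(\xi^*-x)+e'+(h-\gamma\mathbf 1)+(h'-\gamma\mathbf 1).$$
By Lemma 1(b), (18) and Lemma 6, we have $\Gamma[\xi](t)\le z(t)+\Delta(t)$, where
$$\sup_t\mathsf E|\Delta(t)|\le KT+KT^{-1/4}/\varepsilon=o(1/\varepsilon).$$

The target of the first copy is zero, and each of its undelivered packets contains an undelivered bit. By Lemma 2, it has at most $2\ell|\Delta(t)|$ undelivered packets. The second copy has at most $g(w(t))+2|\Delta(t)|$. Hence, uniformly in $t$,
$$\mathsf EQ(t)\le\mathsf E\,g(w(t))+o(1/\varepsilon). \tag{21}$$

*Step 2: The reference workloads.* The vectors $(\omega_i(\xi^*(t)))_i$ are bounded and i.i.d., with means $-(1-\eta)\varepsilon\mu_i$. The error caused by rounding has mean zero given the arrivals, the channel quality, the unrounded control and the reception set. So the limiting covariance is $\Sigma+\Sigma'$, where $\Sigma'$ is positive semidefinite. With two copies,
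$$\|\Sigma'\|\le K_0(\ell^{-2}+\eta),$$
where $K_0$ depends on neither $\ell$ nor $\eta$.

In both one-copy cases $\Sigma'=0$. In the whole-packet case nothing is rounded. If $\theta_1=\theta_2=1$, every feasible static control has $\lambda^k\cdot S=I_\vee$ almost surely.

We have $w_i(t)=\max_{s\le t}\omega_i(\xi^*(s,t])$. By the first bound in (10), the terms with $t-s\ge L/\varepsilon^2$ add at most $K/L$ to $\varepsilon\,\mathsf Ew_i(t)$. For the remaining terms, reverse time and apply Donsker's theorem. The scaled maxima are bounded in $L^2$, so their expectations converge. Since $g$ is monotone, homogeneous and Lipschitz, letting $L\to\infty$ gives
$$\limsup_{\varepsilon\to0}\ \sup_t\ \varepsilon\,\mathsf E\,g(w(t))\le\frac{\mathsf E\,g(\widetilde W)}{1-\eta},\qquad\widetilde W_i=\sup_{s\ge0}\big(B_i(s)+B_i'(s)-\mu_is\big). \tag{22}$$
Here $B'$ is an independent Brownian motion with covariance $\Sigma'$. We have used Brownian scaling: multiplying all drifts by $\alpha$ divides the vector of suprema by $\alpha$, in law.

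*Step 3: The effect of rounding.* For Type I,
$$\mathsf E\widetilde W_1=\frac{\Sigma+\Sigma'}{2\mu_1}.$$
Letting $\eta\to0$ in (21) and (22) gives $V+K/\ell^2$. In the whole-packet version it gives $V_{\rm whole}$.

For Type II, assign a fraction $1-\alpha$ of each drift to $B$ and the rest to $B'$. The function $g$ is subadditive, and $g(w)\le w_1+w_2$. Therefore
$$\mathsf E\,g(\widetilde W)\le\frac V{1-\alpha}+\sum_{i=1}^2\frac{\Sigma'_{ii}}{2\alpha\mu_i}.$$
Take $\alpha=1/(2\ell)$ and let $\eta\to0$. The right-hand side is then at most $V+K/\ell$, with $K$ independent of $\ell$. ∎
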